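# ReFed: Achieving the 1/N Statistical Rate in Non-Convex, Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-convex federated learning (FL) usually assume that every local step consumes a fresh example. They give a squared gradient norm of order $1/\sqrt N$ after $N$ examples. We show that workers who reuse their data can reach order $1/N$ on the *population* objective. Our framework, ReFed, applies error feedback to the weights of the stored examples in order to cancel the bias caused by reuse.

For smooth objectives with bounded sample gradients and arbitrarily heterogeneous data, ReFed attains the rate $\tilde O(\sqrt{B+1}/N)$. Here $B$ is the description length of one example or, more generally, the KL divergence of the data from a public reference distribution. This rate is independent of the model dimension, the smoothness constant and the initial gap. For bounded $B$ it is minimax optimal up to logarithmic factors. A second, computationally efficient version needs no reference distribution, works with any SNR-constrained compressor, and attains $\tilde O(\sqrt d/N)$ for a model with $d$ parameters.

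## 1. Introduction

In FL, $m$ workers train one model on data that remain on their devices. The usual goal is to reduce communication while keeping the accuracy of centralized stochastic gradient descent (SGD). For instance, Yang, Liu and Bentley [1] combine $K$ local steps, compression and error feedback in CFedAvg. They report the rate $O(1/\sqrt{mKT}+1/T)$ after $T$ rounds on non-i.i.d. data.

The first term is the *linear speedup* benchmark. It equals $1/\sqrt N$, where $N=mKT$ counts independent examples, so reaching gradient norm $\epsilon$ takes about $\epsilon^{-4}$ examples. Workers, however, hold finite datasets and read them many times. The experiments of [1] run ten epochs per round. Once the model depends on an example, the gradient of that example is biased, and the analysis no longer controls the population objective.

The known ways to handle this bias are expensive. Uniform convergence pays a factor equal to the model dimension. Arguments based on differential privacy pay an extra factor $1/\epsilon$. This leads to our question: *is the linear speedup benchmark the statistical limit of non-convex FL, or can a large model be trained at the rate $1/N$?*

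We show that the rate $1/N$ is attainable. Our contributions are as follows.

- **A rate independent of model size.** With $N=mn$ stored examples, ReFed attains $\tilde O(\sqrt{B+1}/N)$ (Theorem 1). Each worker uploads a logarithmic number of bits per round on average. For bounded $B$, this matches a lower bound that holds even for a learner who sees all the raw data (Proposition 1).
- **An efficient version.** A reweighted gradient method, with one extra scalar per example, attains $\tilde O(\sqrt d/N)$ under any SNR-constrained compressor (Theorem 2). It improves on both one-pass SGD and uniform convergence throughout the range $1\ll d\ll N$.
- **Error feedback for statistical bias.** Both results follow from a cascade of data shards, each corrected by a shard that is consulted half as often (Lemma 1).

The table lists the number of examples needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$. It omits logarithms and constants that depend on smoothness, gradient size and initial gap.

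| Approach | Examples |
|---|---|
| One-pass methods [1, 6] | $\epsilon^{-4}$ |
| Uniform convergence, cf. [10, 11] | $d\,\epsilon^{-2}$ |
| Reuse through differential privacy [13, 14] | $\sqrt{\min\{d,B+1\}}\,\epsilon^{-3}$ |
| **ReFed** | $\sqrt{\min\{d,B+1\}}\,\epsilon^{-2}$ |
| Lower bound | $\epsilon^{-2}$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithm and its guarantees, and Section 5 concludes. The appendix proves the two lemmas and the lower bound.

## 2. Related Work

**Compression and error feedback.** Error feedback makes biased compressors usable [2], and later methods handle heterogeneous data [3, 4]. These works correct errors of communication. We borrow repeated compression of the residual from Huang et al. [5].

**Oracle and sample complexity.** Under a variance bound, SGD needs $O(\epsilon^{-4})$ gradient evaluations [6]. Variance reduction needs $O(\epsilon^{-3})$ when the sample losses are also smooth [7]. Arjevani et al. [8] prove matching lower bounds. Those bounds count evaluations, whereas we count distinct examples. Foster et al. [9] separate the two notions and obtain $\tilde O(\epsilon^{-2})$ examples for convex problems. For non-convex problems, uniform convergence gives this exponent at a cost linear in $d$, or under structure such as a generalized linear model [10, 11].

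**Adaptive data analysis.** Dwork et al. [12] and Bassily et al. [13] use differential privacy to answer $T$ adaptive scalar queries. Error $\alpha$ is achievable with $\tilde O(\sqrt T/\alpha^2)$ examples. With private multiplicative weights [14], $\tilde O(\sqrt{\log|\Xi|}/\alpha^3)$ examples suffice on a finite data space $\Xi$. These bounds are tight for mechanisms that are accurate on both the sample and the population [15, 16]. Our answers may deviate from the empirical means, and we control only their average error. Livni [17] studies adaptive gradient estimation and proves lower bounds in high dimension.

**Tools.** Our surrogate distribution is the multiplicative weights construction of Hardt and Rothblum [14]. Our one-step inequality is a form of the unit energy gain of the least-mean-squares filter [18]. Random feedback appears in label-efficient prediction [19]. We also use the replace-one argument [20] and moment bounds for composed Gaussian mechanisms [21]. To our knowledge, the cascade and the resulting rates are new.

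## 3. System Model, Problem Formulation, and Preliminaries

### 3.1 System Model and Problem Formulation

Worker $i\in[m]$ stores $n$ examples drawn from an unknown distribution $D_i$ on a space $\Xi$. All $N=mn\ge2$ examples are independent. The loss $F(x,\xi)$ is known, and the goal is a stationary point of

$$f(x)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim D_i}F(x,\xi),\qquad x\in\mathbb R^d .$$

Worker-dependent losses are covered by including the worker's index in $\xi$. Let $P=\frac1m\sum_iD_i$. For a distribution $\nu$ and a function $u$, we write $\nu u=\mathbb E_{\xi\sim\nu}u(\xi)$. All functions are measurable. We write $\Pi$ for projection onto the Euclidean unit ball and $\operatorname{clip}$ for projection onto $[-1,1]$.

### 3.2 SNR-Constrained Compressors

**Definition 1** (as in [1]). A possibly biased, randomized map $\mathcal C$ has signal-to-noise ratio (SNR) $\gamma>1$ if $\mathbb E\|\mathcal C(v)-v\|^2\le\|v\|^2/\gamma$ for all $v$.

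In a run of $T$ rounds, we call transmission *accurate* if each decoded message has expected error at most $1/(N^2T)$ in norm, given the past. All our messages have norm at most 2, so a scalar can be sent accurately with $O(\log NT)$ bits.

To send a vector $v$, a worker sets $e_0=v$, transmits $\mathcal C(e_k)$, and updates $e_{k+1}=e_k-\mathcal C(e_k)$. The server adds the pieces. Since $\mathbb E\|e_r\|\le2\gamma^{-r/2}$, transmission is accurate after

$$r=\big\lceil 2\ln(2N^2T)/\ln\gamma\big\rceil \tag{1}$$

calls to the compressor.

## 4. ReFed for Non-IID Federated Learning

### 4.1 The ReFed Algorithmic Framework

ReFed estimates population means for an optimization routine, which we call the *driver*. Fix the number of rounds $T$ and set

$$J=\lceil\log_2(NT)\rceil+1,\qquad b=m\lfloor n/J\rfloor,\qquad s^2=128\,TJ/b^2 .$$

We assume throughout that $n\ge J$, so that $N/(2J)\le b\le N/J$.

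Each worker splits its data, by index, into $J$ disjoint shards of size $\lfloor n/J\rfloor$. *Level $j$* is the collection $S_j$ of all the $j$-th shards, and it contains $b$ examples. It carries a function $w^j_t:\Xi\to\mathbb R$, with $w_0^j=0$. A worker stores this function only at its own examples.

> **Algorithm 1 (ReFed).** For $t=0,\dots,T-1$:
>
> 1. *Query selection.* The driver chooses $u_t:\Xi\to\mathbb R^q$ with $\|u_t(\xi)\|\le1$ for all $\xi$. It uses only earlier answers and its own independent random seed. The server draws an independent depth $\kappa_t\in[J]$ with $\Pr(\kappa_t\ge j)=2^{1-j}$.
> 2. *Local computation.* For each $j\le\kappa_t$, every worker transmits the average of $(1+\operatorname{clip}w^j_t(\xi))\,u_t(\xi)$ over its $j$-th shard.
> 3. *Aggregation.* For each $j\le\kappa_t$, let $A^j_t$ be the mean of these $m$ messages. The server draws independent noise $\zeta_t^j\sim\mathcal N(0,s^2I_q)$, sets $Y_t^j=A_t^j+\zeta_t^j$, and broadcasts $a_t^j=\Pi(Y_t^j)$. The driver receives the answer $a^1_t$.
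> 4. *Error feedback.* For each $j<\kappa_t$, set
> $$w^j_{t+1}(\xi)=w^j_t(\xi)+\langle a_t^{j+1}-a_t^j,\;u_t(\xi)\rangle .$$
> The other levels are unchanged.

Step 4 reweights the examples of level $j$ so that their answer moves toward the answer of level $j+1$. Fewer than two levels are consulted per round on average.

### 4.2 Main Theoretical Results

**Assumption 1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2** (Unbiased gradients). For every $x$, $P\,\nabla F(x,\cdot)=\nabla f(x)$.

**Assumption 3** (Bounded gradients). For all $x$ and $\xi$, $\|\nabla F(x,\xi)\|\le G$.

The sample losses need not be smooth, and the $D_i$ may have disjoint supports. Assumption 3 is stronger than the variance bounds of [1]. Remark 4 relaxes it.

Our key result bounds the error with respect to the population, however the queries are adapted.

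**Lemma 1** (Bounded statistical error). *With exact transmission, every driver satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|a_t^1-Pu_t\|^2\le\frac1T+\frac{1200\,J^4qT}{N^2}.$$

**Lemma 2** (Compression). *A run with accurate transmission can be coupled to a run with exact transmission so that all queries and answers agree with probability at least $1-1/N$.*

**1) ReFed with local steps on a surrogate.** Let $\nu_0$ be a public distribution with $\mathrm{KL}(P\|\nu_0)\le B$, and let $\tau=G\sqrt{2J}$. In round $t$ the driver does the following.

- Starting from $x_{t,0}=x_t$, it takes $K$ steps
$$x_{t,k+1}=x_{t,k}-\tfrac1L\,\nu_t\nabla F(x_{t,k},\cdot),$$
and sets $x_{t+1}=x_{t,K}$. These steps need no communication.
- It draws $k_t\in\{0,\dots,K-1\}$ and $v_t\in\{\pm1\}^d$ uniformly and independently. It asks the scalar query
$$u_t(\xi)=\operatorname{clip}\big(\langle\nabla F(x_{t,k_t},\xi),v_t\rangle/\tau\big).$$
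- It updates $\nu_{t+1}(d\xi)\propto\exp\big((a_t^1-\nu_tu_t)\,u_t(\xi)\big)\,\nu_t(d\xi)$.

The output $\hat x$ is uniform over the points $x_{t,k}$ with $t<T$ and $k<K$.

**Theorem 1** (Rate independent of model size). *Under Assumptions 1–3 and accurate transmission,*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{KT}+4G^2J\left(\frac{2B+1}{T}+\frac{1200J^4T}{N^2}\right)+\frac{33G^2}{N}.$$

**Corollary 1** (Linear speedup at the rate $1/N$). *Take $T=\lceil N\sqrt{B+1}\rceil$ and $K\ge L\Delta/G^2$. Then $J=O(\log(N(B+2)))$ and*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\!\left(\frac{J^5G^2\sqrt{B+1}}{mn}\right).$$

*The hidden constant is absolute. In particular, the bound does not depend on $d$, $L$ or $\Delta$.*

**Remark 1** (Choice of reference). If an example is stored in $p$ bits, the uniform distribution gives $B\le p\ln2$ for every $P$. No knowledge of the data is then needed. By comparison, estimating $P$ itself in total variation takes on the order of $2^p$ examples.

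If the pooled feature distribution is public and there are $C$ classes, pairing it with a uniform label gives $B\le\ln C$. In that case $\tilde O(m+G^2\epsilon^{-2})$ labeled examples suffice for a model of any size, under any label skew across workers.

**Remark 2** (Costs). Each worker uploads $O(J)$ bits per round in expectation. With shared randomness the downlink can be equally small: the server broadcasts the sums of the rounded messages, and each worker adds the noise and runs the driver itself. However, integrating against $\nu_t$ may take time exponential in the length of an example. Theorem 1 is therefore a statistical guarantee, not a computational one.

**2) ReFed with compressed gradients.** The second driver uses no reference distribution. It sets

$$u_t=\nabla F(x_t,\cdot)/G,\qquad x_{t+1}=x_t-(G/L)\,a_t^1,$$

and outputs $\hat x$ uniformly from $x_0,\dots,x_{T-1}$.

**Theorem 2** (Efficient version). *Under Assumptions 1–3, with any SNR-constrained compressor applied $r$ times per message as in (1),*

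$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta+G^2}{T}+\frac{1200\,G^2J^4dT}{N^2}+\frac{G^2}{N}.$$

**Corollary 2.** *If $T=\lceil3(2L\Delta+G^2)/\epsilon^2\rceil$ and $N\ge60\,GJ^2\sqrt{dT}/\epsilon$, then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Hence, for $\epsilon\le G$, it suffices to have*

$$N=\tilde O\!\left(m+\frac{G\sqrt{(L\Delta+G^2)\,d}}{\epsilon^2}\right).$$

**Remark 3** (Comparison with one-pass FL). A round costs at most one gradient and one inner product per stored example. The number of rounds has the same $\epsilon^{-2}$ order as gradient descent. The saving is in data, not in gradient evaluations, so there is no conflict with [8].

**Remark 4** (Unbounded gradients). Suppose only that $P\|\nabla F(x,\cdot)\|^p\le M^p$ for all $x$. Projecting each sample gradient onto the ball of radius $G\ge M$ changes its mean by at most $\beta=M^p/G^{p-1}$. Both proofs then give twice the stated bound plus $2\beta^2$. Choosing $\beta=\epsilon/2$ in Corollary 1 gives $\tilde O(m+\sqrt{B+1}\,(M/\epsilon)^{2p/(p-1)})$ examples. The exponent is below 4 for every $p>2$.

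**3) Optimality.** A standard two-point argument shows that the dependence on $G$ and $N$ in Corollary 1 is optimal up to logarithmic factors.

**Proposition 1.** *Let $N\ge G^2/(48L\Delta)$. For every learner with access to all $N$ examples, there is an instance satisfying Assumptions 1–3, with $d=1$ and $B\le\ln2$, on which $\mathbb E\|\nabla f(\hat x)\|^2\ge G^2/(48N)$.*

### 4.3 Proof of the Main Results

Since $\|\nabla f\|\le G$, Lemma 2 lets us assume exact transmission at an additive cost of $G^2/N$.

For any vector $g$, smoothness gives

$$f(x-g/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|g-\nabla f(x)\|^2}{2L}.$$

Summing over $I$ consecutive steps with directions $g_i$ yields

$$\frac1I\sum_i\|\nabla f(x_i)\|^2\le\frac{2L\Delta}{I}+\frac1I\sum_i\|g_i-\nabla f(x_i)\|^2. \tag{2}$$

**Proof of Theorem 1.** Write $\theta_t=Pu_t$, $p_t=\nu_tu_t$ and $c_t=a_t^1-p_t$. Since $|u_t|\le1$, Hoeffding's lemma gives

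$$\begin{aligned}
\mathrm{KL}(P\|\nu_{t+1})-\mathrm{KL}(P\|\nu_t)&=-c_t\theta_t+\ln\big(\nu_te^{c_tu_t}\big)\\
&\le c_t(p_t-\theta_t)+\tfrac12c_t^2\\
&=\tfrac12(a_t^1-\theta_t)^2-\tfrac12(p_t-\theta_t)^2 .
\end{aligned}$$

Summing over $t$ and applying Lemma 1 with $q=1$, we obtain

$$\frac1T\sum_t\mathbb E(p_t-\theta_t)^2\le\frac{2B+1}{T}+\frac{1200J^4T}{N^2}. \tag{3}$$

We next convert this scalar error into gradient error. Condition on the past and on $k_t$. This fixes $\nu_t$ and $x=x_{t,k_t}$, while $v_t$ remains uniform. Define

$$Z(\xi)=\langle\nabla F(x,\xi),v_t\rangle,\qquad o(\xi)=Z(\xi)-\tau u_t(\xi).$$

Hoeffding's inequality gives $\Pr(|Z(\xi)|>y)\le2e^{-y^2/(2G^2)}$. Therefore, for every $\xi$,

$$\mathbb E_{v_t}o(\xi)^2\le\int_0^\infty4y\,e^{-(\tau+y)^2/(2G^2)}\,dy\le4G^2e^{-J}\le\frac{4G^2}N .$$

Let $h=\nu_t\nabla F(x,\cdot)-\nabla f(x)$. Then

$$\langle h,v_t\rangle=\tau(p_t-\theta_t)+\nu_to-Po .$$

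By Jensen's inequality, $\mathbb E_{v_t}(\nu_to-Po)^2\le16G^2/N$. Hence

$$\|h\|^2=\mathbb E_{v_t}\langle h,v_t\rangle^2\le4G^2J\,\mathbb E_{v_t}(p_t-\theta_t)^2+\frac{32G^2}N .$$

The index $k_t$ is uniform and independent of the iterates of round $t$. Averaging over it therefore bounds the mean squared error of all $K$ steps in that round. Combining this with (3), and with (2) for $I=KT$, proves the theorem. ∎

**Proof of Theorem 2.** Here $g_t-\nabla f(x_t)=G(a^1_t-Pu_t)$. Apply (2) with $I=T$ and Lemma 1 with $q=d$. ∎

Both corollaries follow by substitution. In Corollary 2, each of the three terms of Theorem 2 is at most $\epsilon^2/3$.

## 5. Conclusion

When workers reuse their data, the $1/\sqrt N$ benchmark of non-convex FL can be replaced by $\tilde O(\sqrt{\min\{d,B+1\}}/N)$. This holds with arbitrarily heterogeneous data and compressed messages. For bounded $B$, it determines the minimax rate up to logarithms, uniformly over the model size.

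Three questions remain. We have not shown that the factors $\sqrt d$ and $\sqrt B$ are necessary. We obtain no improvement under a variance bound alone. We also do not know whether the rate of Theorem 1 can be reached efficiently in general.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For the analysis, define $A_t^j$, $\zeta_t^j$, $Y_t^j$ and $a_t^j$ at every level in every round. Those with $j>\kappa_t$ are never used by the algorithm. Put

$$\theta_t=Pu_t,\qquad M_j=\frac1T\sum_t\mathbb E\|a_t^j-\theta_t\|^2 .$$

We must bound $M_1$.

Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'=\operatorname{clip}$. It is nonnegative and 1-smooth, and it satisfies

$$yw-\psi(w)\le y^2/2\qquad\text{for all }|y|\le1,\ w\in\mathbb R. \tag{4}$$

For $j<J$, define the potential

$$H_j(w)=\frac1b\sum_{\xi\in S_j}\big[w(\xi)+\psi(w(\xi))\big]-Pw .$$

Note that $H_j(0)=0$. Step 1 shows that the potential falls whenever level $j$ is noticeably less accurate than level $j+1$. Step 2 shows that it cannot fall far.

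**Step 1: change in the potential.** Consider a round with $\kappa_t>j$, and omit the index $t$. Let $c=a^{j+1}-a^j$. Smoothness of $\psi$ and $\|u\|\le1$ give

$$H_j\big(w^j+\langle c,u\rangle\big)-H_j(w^j)\le\langle c,A^j-\theta\rangle+\tfrac12\|c\|^2 .$$

Decompose

$$A^j-\theta=(a^j-\theta)+(Y^j-a^j)-\zeta^j .$$

Since $a^j=\Pi(Y^j)$ and $a^{j+1}$ lies in the unit ball, $\langle c,Y^j-a^j\rangle\le0$. The change in potential is therefore at most

$$\tfrac12\|a^{j+1}-\theta\|^2-\tfrac12\|a^j-\theta\|^2+\langle a^j-a^{j+1},\zeta^j\rangle. \tag{5}$$

The noise $\zeta^j$ is centered and independent of $(A^j,a^{j+1})$. As $\Pi$ is nonexpansive,

$$\mathbb E\langle a^j-a^{j+1},\zeta^j\rangle=\mathbb E\big\langle\Pi(A^j+\zeta^j)-\Pi(A^j),\zeta^j\big\rangle\le qs^2 .$$

The event $\{\kappa_t>j\}$ has probability $2^{-j}$ and is independent of everything in (5). Outside this event the potential does not change. Summing over the rounds gives

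$$\mathbb EH_j(w_T^j)\le2^{-j}T\left(\frac{M_{j+1}-M_j}{2}+qs^2\right). \tag{6}$$

**Step 2: a lower bound on the potential.** Condition on all the depths, the driver's seed, and the data and noise of all levels other than $j$. Let $T_j\le T$ be the number of rounds with $\kappa_t\ge j$, and let $Y$ be the sequence of the values $Y_t^j$ in those rounds.

The data $S_j$ influence the run only through $Y$. Thus $u_t$ and $w_t^j$ are fixed functions of the entries of $Y$ from rounds before $t$. Each update changes $w^j$ by at most 2 at any point, so $|w_T^j|\le2T_j$ everywhere.

Write $S_j=(\xi_1,\dots,\xi_b)$. Let $S_j^{(z)}$ be $S_j$ with $\xi_z$ replaced by an independent copy $\xi_z'$ from the same worker. Write $w[S]$ for the function $w_T^j$ produced when level $j$ holds the data $S$. Every worker contributes equally to $S_j$, so

$$\mathbb E\,Pw[S_j]=\frac1b\sum_z\mathbb E\,w[S_j](\xi'_z)=\frac1b\sum_z\mathbb E\,w[S_j^{(z)}](\xi_z). \tag{7}$$

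The second equality exchanges $\xi_z$ and $\xi_z'$.

Now also fix $z$, $S_j$ and $\xi'_z$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $Y$ under $S_j$ and $S_j^{(z)}$, and let $R=d\mathbb Q/d\mathbb P$. Let $W=w_T^j(\xi_z)$, viewed as a function of $Y$. By (7), $-\mathbb EH_j(w^j_T)$ is an average of the quantities

$$\mathbb E_{\mathbb Q}W-\mathbb E_{\mathbb P}[W+\psi(W)]=\mathbb E_{\mathbb P}\big[(R-1)W-\psi(W)\big].$$

Where $R\le2$, apply (4) with $y=R-1$. Where $R>2$, use $\psi\ge0$ and $|W|\le2T_j$. Each of these quantities is then at most

$$\tfrac12\mathbb E_{\mathbb P}(R-1)^2+2T_j\,\mathbb E_{\mathbb P}\big[R\,\mathbf 1\{R>2\}\big]. \tag{8}$$

It remains to bound the moments of $R$. Given the earlier entries of $Y$, the next entry is Gaussian with covariance $s^2I_q$ under both laws. Each summand of $A_t^j$ has norm at most 2, so the two means differ by a vector $\delta$ with $\|\delta\|\le4/b$. For $p\ge1$, the corresponding factor of $R$ has conditional $p$-th moment $\exp\big(p(p-1)\|\delta\|^2/(2s^2)\big)$ under $\mathbb P$. Iterating over the entries gives

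$$\mathbb E_{\mathbb P}R^p\le e^{p(p-1)\mu/2},\qquad \mu:=\frac{16T_j}{b^2s^2}=\frac{T_j}{8TJ}\le\frac1{8J}.$$

Taking $p=2$ gives

$$\tfrac12\mathbb E_{\mathbb P}(R-1)^2\le\tfrac12(e^\mu-1)\le\mu .$$

Taking $p=4J+1$ gives

$$\mathbb E_{\mathbb P}\big[R\,\mathbf 1\{R>2\}\big]\le2^{-4J}\,\mathbb E_{\mathbb P}R^{4J+1}\le2^{-4J}e^{J+1/4}\le e^{-J}\le\frac1N .$$

Substitute these bounds in (8) and remove the conditioning. Since $\mathbb ET_j=2^{1-j}T$,

$$-\mathbb EH_j(w_T^j)\le2^{1-j}T\left(\frac1{8TJ}+\frac2N\right). \tag{9}$$

Adding (6) and (9) and rearranging shows that errors accumulate only additively along the cascade:

$$M_j\le M_{j+1}+2qs^2+\frac1{2TJ}+\frac8N\qquad(j<J). \tag{10}$$

**Step 3: the last level.** Level $J$ is never reweighted. The probability that it is consulted before round $t$ is at most $T2^{1-J}\le1/N$. On that event, its squared error in round $t$ is at most 4.

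Conditional on any sequence of depths outside that event, $u_t$ is independent of $S_J$. Given $u_t$, the vector $A_t^J$ is then an average of $b$ independent vectors of norm at most 1, and its mean is $\theta_t$. Projection cannot increase the distance to $\theta_t$, which lies in the unit ball. Hence

$$M_J\le\frac1b+qs^2+\frac4N .$$

Sum (10) over $j<J$ and use $J/N\le1/b$ to obtain

$$M_1\le2Jqs^2+\frac1{2T}+\frac{13}b .$$

We have $2Jqs^2=256J^2qT/b^2$ and $13/b\le1/(2T)+85T/b^2$. Since $J\ge2$ and $b\ge N/(2J)$,

$$M_1\le\frac1T+\frac{300J^2qT}{b^2}\le\frac1T+\frac{1200J^4qT}{N^2}.\qquad∎$$

### A.2 Proof of Lemma 2

Give the two runs the same data, depths and driver's seed. As long as the runs have agreed, the workers' next uncompressed messages are identical.

Conditional on the transmission errors, the next values $Y_t^j$ in the two runs are Gaussian with covariance $s^2I_q$. Their means differ by the average transmission error $\delta$, which satisfies $\mathbb E\|\delta\|\le1/(N^2T)$. Their total variation distance is at most $\|\delta\|/(2s)$, and we couple them maximally.

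The expected number of values $Y_t^j$ used in a run is at most $2T$, and $s\ge1/N$. The probability of any disagreement is therefore at most

$$2T\cdot\frac1{N^2T}\cdot\frac N2=\frac1N .\qquad∎$$

### A.3 Proof of Proposition 1

Let $\Xi=\{\pm1\}$ with uniform $\nu_0$. Set

$$F(x,\xi)=\varphi(x)-G\xi x/2,$$

where $\varphi'(x)$ is the projection of $Lx$ onto $[-G/2,G/2]$. Let $\theta=1/\sqrt{6N}$. Consider two instances, in which every worker's examples have mean $+\theta$ or mean $-\theta$, respectively.

In both instances the objective is $L$-smooth and the sample gradients are bounded by $G$. From $x_0=0$, the initial gap is $G^2\theta^2/(8L)\le\Delta$. The two population gradients are $f'_\pm(x)=\varphi'(x)\mp G\theta/2$. Hence, for every $x$,

$$f'_+(x)^2+f'_-(x)^2\ge G^2\theta^2/2 .$$

The KL divergence between the two laws of the data is

$$N\theta\ln\frac{1+\theta}{1-\theta}\le3N\theta^2=\tfrac12 .$$

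By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any learner therefore sum to at least $G^2\theta^2/4$, and one of them is at least $G^2\theta^2/8=G^2/(48N)$. ∎
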